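# The Hardness of the Arithmetic-Harmonic Cut: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The arithmetic-harmonic cut is an objective function for top-down hierarchical clustering. Rizzi, Mahata, Mathieson and Moscato showed that the associated problem, AH-Cut, is *NP*-complete and *APX*-hard. We give a short proof of their theorem. Like theirs, it reduces from Max-Cut and applies to complete graphs with three distinct, polynomially bounded integer weights. Our reduction adds one vertex, and one estimate, valid for every partition, replaces their case analysis. We also replace their proof of fixed-parameter tractability by an averaging argument. This removes the maximum weight from the parameter and gives a $\frac14$-approximation algorithm, so AH-Cut is *APX*-complete.

## Introduction

A top-down clustering method splits a dataset in two and then recurses on the parts. When the data is a graph weighted by distances, a good split separates distant objects and keeps close objects together. The Arithmetic-Harmonic Cut problem (AH-Cut) rewards both properties. It asks us to maximise the total weight of the cut edges multiplied by the total reciprocal weight of the uncut edges.

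The objective was proposed by Mahata *et al.* [1], and its complexity was classified by Rizzi *et al.* [2]. Their main theorem [2, Theorem 4] states that AH-Cut is *APX*-hard and *NP*-complete. The purpose of this paper is to prove that theorem more simply, from the same facts about Max-Cut.

### Related Work on the Complexity of AH-Cut

**The Original Reduction.** The proof in [2] is the only earlier one that we know. It adds a triangle to a Max-Cut instance with $m$ edges and completes the graph. The triangle edges have weight $1$, the original edges have weight $m^6$, and the rest have weight $m^3$. The analysis has four stages:

1. Large cuts are shown to give partitions of large value.
2. Partitions that split the triangle are shown to have small value.
3. A cut is recovered from a partition. Targets up to $m/2$ are handled by a greedy Max-Cut algorithm, and larger targets by stage 2 and a further chain of estimates.
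4. The loss of a factor $1-\frac{5}{3m}$ in stage 3 is absorbed by solving small instances exhaustively.

We take from [2] the source problem, the idea of three scales of weight, and the easy argument of stage 1. Our observation is that the added gadget never has to be forced into its intended state. With one light edge as the gadget, the reciprocal sum is at most slightly more than $1$ for *every* partition. A partition of large value must therefore cut many original edges, however it treats the gadget. This removes stage 2 and replaces stage 3 by one multiplication. The remaining error is at most half an edge, so integrality removes stage 4.

**Parameterized Algorithms.** Rizzi *et al.* [2, Theorem 6] also use a greedy argument to give an algorithm with running time $O(2^{\max\{2dk,\,2(d+1)(k-1)\}}n^3)$. Here $k$ is the target value, $d$ is the maximum weight and $n$ is the number of vertices. We instead use the familiar principle that a guaranteed solution value bounds the size of a No-instance, applied to Max-Cut by Mahajan and Raman [3].

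### Outline of the Paper

After fixing notation we give the reduction, its single lemma (Lemma 1) and the main theorem (Theorem 2). The later results, on approximation ratios and fixed-parameter tractability, are not needed for that proof.

### Preliminaries

**Graph Notation and Problem Definition.** All graphs are simple and undirected. A partition $(B,W)$ of the vertex set, in which a side may be empty, *cuts* an edge if the endpoints lie on different sides. We write $E_{BW}$ for the set of cut edges. For a graph $G=(V,E)$ with edge weights $\omega$, put

$$f_G(B,W)=\Bigg(\sum_{e\in E_{BW}}\omega(e)\Bigg)\Bigg(\sum_{e\in E\setminus E_{BW}}\frac1{\omega(e)}\Bigg).$$

> AH-Cut
>
> *Instance:* Positive integers $k$ and $d$, and a graph $G$ with rational edge weights $\omega(e)\in[1,d]$.
>
> *Question:* Does some partition $(B,W)$ satisfy $f_G(B,W)\ge k$?

The optimisation version asks for a partition maximising $f_G$.

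**Approximation and Complexity.** A solution to a maximisation problem is *$\rho$-approximate* if its value is at least $\rho$ times the optimum. The class *APX* consists of the *NP* optimisation problems that can be approximated within a constant factor in polynomial time. Hardness for *APX* refers to PTAS reductions. For such a reduction it suffices to map instances forwards and solutions backwards in polynomial time, so that $(1-\varepsilon)$-approximate solutions become $(1-2\varepsilon)$-approximate solutions for every $\varepsilon>0$. A remark after Theorem 2 covers the stricter AP-reductions of [4].

**Parameterized Complexity.** A problem is *fixed-parameter tractable* in $k$ if it can be decided in time $g(k)$ times a polynomial in the input size, for some computable function $g$.

## Results and Discussion

### NP-Completeness and APX-Hardness

Our source problem is unweighted Max-Cut, which is *NP*-complete [5] and whose optimisation version is *APX*-hard [6,7].

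> Max-Cut
>
> *Instance:* A positive integer $k$ and a graph $G=(V,E)$.
>
> *Question:* Does some partition of $V$ cut at least $k$ edges?

Take such an instance, where we may assume $E\neq\emptyset$. Fix any vertex $b\in V$, add a new vertex $a$, and let $G'$ be the complete graph on $V\cup\{a\}$. Put $N=|E(G')|$ and $M=4N^2$, and define

$$\omega(e)=\begin{cases}M^2&\text{if } e\in E,\\ 1&\text{if } e=ab,\\ M&\text{otherwise.}\end{cases}$$

The weight bound is $d=M^2$ and the target is $k'=kM^2$. The construction takes polynomial time.

**Lemma 1.** *If a partition $(B,W)$ of $V(G')$ cuts exactly $c$ edges of $G$, then*

$$f_{G'}(B,W)\le\left(c+\tfrac12\right)M^2.$$

*If moreover $a$ and $b$ lie on the same side, then $f_{G'}(B,W)\ge cM^2$.*

*Proof.* Every edge outside $E$ has weight at most $M$, and every edge other than $ab$ has reciprocal weight at most $1/M$. Also $c+1\le N$, since $ab\notin E$. Hence

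$$\begin{aligned}f_{G'}(B,W)&\le\left(cM^2+NM\right)\left(1+\frac NM\right)=cM^2+(c+1)NM+N^2\\&\le cM^2+2N^2M=\left(c+\tfrac12\right)M^2.\end{aligned}$$

If $ab$ is uncut, the first factor of $f_{G'}$ is at least $cM^2$ and the second is at least $1$. ∎

**Theorem 2.** AH-Cut *is NP-complete and APX-hard, even on complete graphs with three distinct integer weights bounded by a polynomial in the number of vertices.*

*Proof.* The problem is in *NP*, because the value of a partition can be computed exactly in polynomial time.

Let $c^*$ be the size of a maximum cut of $G$, and let $f^*$ be the maximum of $f_{G'}$. Any cut of $G$ extends to $G'$ by placing $a$ on the side of $b$, so Lemma 1 gives

$$c^*M^2\le f^*\le\left(c^*+\tfrac12\right)M^2.$$

As $c^*$ and $k$ are integers, $c^*\ge k$ if and only if $f^*\ge kM^2$. This proves *NP*-hardness.

Now take a $(1-\varepsilon)$-approximate partition of $G'$ and delete $a$. If the resulting partition of $G$ cuts $c$ edges, Lemma 1 gives

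$$c+\tfrac12\ \ge\ (1-\varepsilon)\frac{f^*}{M^2}\ \ge\ (1-\varepsilon)c^*.\tag{1}$$

Thus the integer $c^*-c$ is at most $\varepsilon c^*+\frac12$. If $\varepsilon c^*<\frac12$ this integer is $0$, and otherwise it is at most $2\varepsilon c^*$. Either way $c\ge(1-2\varepsilon)c^*$, which proves *APX*-hardness. ∎

*Remark.* The construction also gives an AP-reduction. Suppose the partition of $G'$ has value at least $f^*/r$, where $r\ge1$. If the recovered cut has no edges, replace it by any cut that has one, so that $c\ge1$. Inequality (1) gives $c^*-c\le(r-1)(c+\frac12)+\frac12$. The same integrality argument gives $c^*-c\le(r-1)(2c+1)$, and so $c^*/c\le1+3(r-1)$.

The reduction also preserves approximation ratios up to an arbitrarily small loss.

**Corollary 3.** *For constants $0<\rho'<\rho\le1$, a polynomial time $\rho$-approximation algorithm for* AH-Cut *yields a polynomial time $\rho'$-approximation algorithm for* Max-Cut.

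*Proof.* Apply the reduction to $t=\lceil 1/(\rho-\rho')\rceil$ disjoint copies of $G$. By (1) the algorithm cuts at least $\rho tc^*-\frac12$ of their edges. In some copy it therefore cuts at least $\rho c^*-\frac1{2t}\ge\rho'c^*$ edges. ∎

Unless $P=NP$, unweighted Max-Cut has no polynomial time approximation algorithm with a constant ratio above $\frac{16}{17}$ [8,9]. By Corollary 3 the same holds for AH-Cut.

### Fixed-Parameter Tractability

Now let $G=(V,E)$ be any instance of AH-Cut, with $n$ vertices and $m$ edges. Summing over ordered pairs of distinct edges, define

$$R=\sum_{e\ne e'}\frac{\omega(e)}{\omega(e')}.$$

**Lemma 4.** *Every partition has value at most $R$, and a uniformly random partition has expected value $R/4$. Moreover $R\ge m(m-1)$.*

*Proof.* Expanding the product shows that $f_G(B,W)$ is the sum of those terms of $R$ in which $e$ is cut and $e'$ is uncut. This gives the first claim.

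For distinct edges $e$ and $e'$, some endpoint $v$ of $e$ does not lie on $e'$. Assign the vertices to sides independently at random, with $v$ last. The edge $e'$ is uncut with probability $\frac12$. Whatever the earlier choices, placing $v$ then cuts $e$ with probability $\frac12$. Each term therefore appears with probability $\frac14$.

For the last claim, pair $(e,e')$ with $(e',e)$ and use $x+1/x\ge2$. ∎

**Theorem 5.** AH-Cut *is fixed-parameter tractable in $k$ alone. It can be decided with $O(4^{\sqrt k}(n+m))$ arithmetic operations on numbers of polynomial length.*

*Proof.* If $m(m-1)\ge4k$, the answer is Yes by Lemma 4. Otherwise $m<2\sqrt k+1$. Exchanging the two sides within a connected component does not change $f_G$, so we may fix the side of one vertex in each component. The number of remaining vertices is the number of edges in a spanning forest, which is at most $m$. We evaluate all of the at most $2^m<2\cdot4^{\sqrt k}$ ways to place them. ∎

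**Corollary 6.** AH-Cut *has a deterministic polynomial time $\frac14$-approximation algorithm, and is APX-complete.*

*Proof.* We use the method of conditional expectations [10]. Place the vertices one at a time, each on the side that gives the larger conditional expectation of $f_G$. These expectations can be computed in polynomial time, since the appearance of each term of $R$ depends on at most four vertices. By Lemma 4 the final partition has value at least $R/4$, while the optimum is at most $R$. Theorem 2 supplies the hardness. ∎

### Conclusion

The *NP*-hardness and *APX*-hardness of AH-Cut follow from those of Max-Cut by adding one vertex and bounding the two factors of the objective. Fixed-parameter tractability and membership of *APX* follow from computing the mean of the objective. If $P\ne NP$, these results place the best polynomial time approximation ratio between $\frac14$ and $\frac{16}{17}$. Determining it is a natural next question.

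## Materials and Methods

The only external results used to prove Theorem 2 are the *NP*-completeness [5] and *APX*-hardness [6,7] of Max-Cut, on which the original proof also rests. The results of [8,9] are used only for the constant $\frac{16}{17}$. No lemma of [2] is assumed. Random partitions and conditional expectations are standard tools [10].
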